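\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\zR}{\mathbb R}
\newcommand{\zE}{\mathbb E}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Maxima on a vertex of a simplex]{Maxima on a vertex of a simplex\\ without orthant probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Homogeneous polynomial, Gaussian measure, simplex}
\subjclass[2020]{46G25, 60G15}

\begin{abstract}
Choose a $k$-homogeneous polynomial on $\zR^n$ according to the Gaussian measure of the Bombieri norm. Pinasco, Smucler and Zalduendo proved that, for fixed $k>4$, it has a relative maximum at some vertex of the zero-centered regular simplex with probability tending to one as $n\to\infty$. We give a short proof, valid for every fixed $k\geq 2$, which consists of one variance computation and a union bound. For fixed $k\geq 3$ we obtain the same conclusion for the absolute maximum.
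\end{abstract}

\maketitle

\section*{Introduction}

How likely is it that a homogeneous polynomial in many variables has a maximum at a vertex of a given polytope? Versions of this question have been studied for the unit ball of $\ell_1^n$ (\cite{PGV}, \cite{PZ1}), for the cube \cite{PZ3}, and for a single vertex of prescribed sharpness \cite{PZ2}. For the zero-centered regular $n$-dimensional simplex and the Gaussian measure of the Bombieri norm, Pinasco, Smucler and Zalduendo \cite[Theorem 3.2]{PSZ} showed that in each fixed degree $k>4$ some vertex is a relative maximum with probability tending to one.

Their proof, the only one we know of, has two parts. They first estimate the probability of a maximum at one given vertex, which is an orthant probability for equicorrelated normal variables. They then show that the vertices behave almost independently. To do so they bound the correlations between different vertices, invert a covariance matrix, and apply the total variation inequality of Devroye, Mehrabian and Reddad \cite{DMR} in dimension $n(n+1)$. The restriction $k>4$ comes from this last step.

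In this paper we prove the theorem for every fixed $k\geq 2$, using neither part. We regard the polynomial as the restriction to a hyperplane of a random polynomial in $n+1$ variables, in which the coefficients $g_i$ of the pure powers $x_i^k$ are independent. The derivative at the $i$th vertex, along the edge coming from the $j$th, can be written as
$$
(k+1)(g_i-R_{ij}),\qquad\text{where } \Var R_{ij}\longrightarrow \frac{1}{k+1}.
$$
The largest $g_i$ is about $\sqrt{2\log n}$. By a union bound, the $n(n+1)$ variables $R_{ij}$ are all at most about $\sqrt{4\log n/(k+1)}$, which is smaller. Since a union bound holds whatever the dependence, no correlation between two derivatives has to be computed. The orthant estimates of \cite{PSZ}, which are of interest in their own right, are neither used nor reproved here.

We take from \cite{PSZ} the model of the simplex and the first-order criterion for a maximum. Comparing the largest of many independent normal variables with a union bound is a standard device. The closest arguments we know concern random quadratic forms on the non-centered simplex $\operatorname{conv}\{e_i\}$, where the extreme diagonal entry of the matrix is compared with the other entries. In that setting Chen and Peng \cite{CP} proved that with probability tending to one the optimum lies on an edge, and Chen \cite{Chen} that it lies at a vertex.

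Section 1 describes the measure and two elementary tail estimates. Section 2 contains the variance computation. In Section 3 we prove the theorem, and add a complement: for fixed $k\geq3$, even the absolute maximum is attained at a vertex with probability tending to one.

\section{Gaussian measure on spaces of polynomials}

Throughout, the degree $k\geq2$ is fixed, and implied constants may depend on it. The space of $k$-homogeneous polynomials $P(x)=\sum_{|\alpha|=k}c_\alpha x^\alpha$ on $\zR^n$ carries the Bombieri norm, $\Vert P\Vert^2=\sum c_\alpha^2\,\alpha!/k!$. As in \cite{PZ1} and \cite{PSZ}, $W$ denotes the standard Gaussian measure of this norm. In other words, the $c_\alpha$ are independent centered normal variables of variance $k!/\alpha!$. Every linear function of $P$ is then a centered normal variable, and the multinomial theorem gives
\begin{equation}\label{cov}
\zE[P(x)P(y)]=\langle x,y\rangle^k .
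\end{equation}
Write $\partial_v$ for the derivative along a vector $v$. Differentiating \eqref{cov} in $x$, and then in $y$ at $y=x$, we get
\begin{equation}\label{dcov}
\begin{aligned}
\zE[\partial_vP(x)\,P(y)]&=k\langle v,y\rangle\langle x,y\rangle^{k-1},\\
\zE[(\partial_vP(x))^2]&=k\Vert v\Vert^2\Vert x\Vert^{2k-2}+k(k-1)\langle v,x\rangle^2\Vert x\Vert^{2k-4}.
\end{aligned}
\end{equation}

The law of a centered Gaussian polynomial is determined by its covariance, and \eqref{cov} involves only the inner product. So if we draw $P$ on $\zR^{n+1}$ and restrict it to an $n$-dimensional subspace, identified isometrically with $\zR^n$, we obtain exactly the random polynomial on $\zR^n$. \emph{From now on $P$ is drawn on $\zR^{n+1}$}, and we keep the letter $W$ for its law. The gain is that, by \eqref{cov}, the values at the canonical basis,
$$
g_i=P(e_i),\qquad i=1,\ldots,n+1,
$$
are independent $N(0,1)$ variables.

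We need two estimates, both for $t>0$. If $X$ is a centered normal variable of variance at most $\sigma^2$, Markov's inequality for $e^{tX/\sigma^2}$ gives
\begin{equation}\label{upper}
W(X>t)\leq e^{-t^2/(2\sigma^2)}.
\end{equation}
If $\phi$ is the standard normal density, then $W(g_i>t)\geq\int_t^{t+1}\phi\geq\phi(t+1)$, and so by independence
\begin{equation}\label{lower}
W\Big(\max_i g_i\leq t\Big)\leq (1-\phi(t+1))^{n+1}\leq e^{-n\phi(t+1)}.
\end{equation}

\section{The simplex and derivatives along its edges}

Let $z=\frac{1}{n+1}(1,\ldots,1)\in\zR^{n+1}$. The zero-centered $n$-dimensional simplex $\Delta$ is the convex hull of the points
$$
a_i=e_i-z,\qquad i=1,\ldots,n+1.
$$
It lies in the $n$-dimensional subspace $z^\perp$, which is our copy of $\zR^n$. For $i\neq j$ let
$$
D_{ij}=\partial_{a_i-a_j}P(a_i).
$$
If $D_{ij}>0$ for all $j\neq i$, then $P$ has a strict relative (that is, local) maximum on $\Delta$ at $a_i$. Indeed, the points of $\Delta$ near $a_i$ are $x=a_i-\sum_{j\neq i}\lambda_j(a_i-a_j)$ with small $\lambda_j\geq0$, and $P(x)-P(a_i)=-\sum\lambda_jD_{ij}+O\big((\sum\lambda_j)^2\big)$.

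The following lemma is all we need to know about these derivatives.

\begin{lemma}\label{variance}
The centered normal variables
$$
R_{ij}=g_i-\frac{D_{ij}}{k+1},\qquad i\neq j,
$$
have a common variance $\sigma_n^2$, and $\sigma_n^2\to 1/(k+1)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Put $q=n/(n+1)$ and $v=a_i-a_j=e_i-e_j$. Then
$$
\Vert a_i\Vert^2=\langle a_i,e_i\rangle=q,\qquad \langle v,a_i\rangle=\langle v,e_i\rangle=1,\qquad \Vert v\Vert^2=2.
$$
Expanding the square and using \eqref{dcov},
$$
\zE[R_{ij}^2]=1-\frac{2kq^{k-1}}{k+1}+\frac{2kq^{k-1}+k(k-1)q^{k-2}}{(k+1)^2}.
$$
As $q\to1$ this tends to $1-\frac{2k}{k+1}+\frac{k}{k+1}=\frac{1}{k+1}$.
\end{proof}

\section{Maxima at a vertex as $n$ grows}

We can now prove the main result. For $k>4$, its first assertion gives Theorem 3.2 of \cite{PSZ}.

\begin{theorem}\label{main}
Fix $k\geq2$. Let $p_n$ be the probability, under $W$, that a $k$-homogeneous polynomial on $\zR^n$ has a strict relative maximum on $\Delta$ at some vertex. Then $p_n\to1$ as $n\to\infty$. Moreover, $1-p_n=O_\varepsilon(n^{1-k+\varepsilon})$ for every $\varepsilon>0$.
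\end{theorem}

\begin{proof}
Fix $c\in(0,1)$ and let $t=\sqrt{2c\log n}$, so that $\phi(t+1)=n^{-c+o(1)}$. Suppose that all the variables of Lemma \ref{variance} are at most $t$, and that $g_i>t$ for some $i$. For this $i$,
$$
D_{ij}=(k+1)(g_i-R_{ij})>0\qquad\text{for all } j\neq i,
$$
so $a_i$ is a strict relative maximum. Hence, by \eqref{lower}, \eqref{upper} and Lemma \ref{variance},
\begin{align*}
1-p_n&\leq W\Big(\max_i g_i\leq t\Big)+\sum_{i\neq j}W(R_{ij}>t)\\
&\leq e^{-n\phi(t+1)}+n(n+1)\,n^{-c/\sigma_n^2}\\
&=\exp\big(-n^{1-c+o(1)}\big)+n^{2-c(k+1)+o(1)}.
\end{align*}
For $c=3/4$ both terms tend to zero, because $k+1\geq3$. Choosing instead $c$ with $(1-c)(k+1)<\varepsilon$ gives the stated rate.
\end{proof}

The statement in \cite{PSZ} includes no rate. The argument given there yields $O(n^{4-k})$, since the quantity $O(n^{8-2k})$ at its end bounds the square of the relevant Frobenius norm.

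We finish with a complement, which is not needed for Theorem \ref{main}. For $k\geq3$ the same comparison locates the absolute maximum. In place of derivatives we use the classical fact that a polynomial on a simplex is bounded above by its largest Bernstein coefficient (see for instance \cite[(5)]{Sun}). As in \cite{PZ3}, we group the monomials by the number of variables they contain.

\begin{theorem}\label{global}
Fix $k\geq3$. The probability, under $W$, that a $k$-homogeneous polynomial on $\zR^n$ attains its absolute maximum over $\Delta$ at a vertex tends to one as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $\pi$ be the orthogonal projection onto $z^\perp$, so that $\pi e_i=a_i$, and write
$$
P(\pi x)=\sum_{|\alpha|=k}b_\alpha\,\frac{k!}{\alpha!}\,x^\alpha .
$$
The points of $\Delta$ are the $\pi x$ with all $x_i\geq0$ and $\sum x_i=1$. For such $x$ the weights $\frac{k!}{\alpha!}x^\alpha$ are non-negative and add up to one, so $\max_\Delta P\leq\max_\alpha b_\alpha$. Also, $b_{ke_i}=P(a_i)$. Let $t=\sqrt{\frac32\log n}$. It suffices to show that, with probability tending to one, some $P(a_i)$ exceeds $t$, while $b_\alpha\leq t$ whenever $\alpha$ has at least two non-zero entries.

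Since $\langle\pi x,y\rangle=\langle\pi x,\pi y\rangle$, formula \eqref{cov} shows that the values of $P\circ\pi$ are uncorrelated with those of $P-P\circ\pi$. The same then holds for their coefficients. Variances therefore add in the decomposition $P=P\circ\pi+(P-P\circ\pi)$. Applying this to the value at $e_i$ and to the coefficient of $x^\alpha$, we get
$$
\Var\big(g_i-P(a_i)\big)=1-\Big(\frac{n}{n+1}\Big)^k\leq\frac kn,
\qquad
\Var b_\alpha\leq\frac{\alpha!}{k!}.
$$

If no $P(a_i)$ exceeds $t$, then either $\max_i g_i\leq t+1$, or $g_i-P(a_i)>1$ for some $i$. By \eqref{lower} and \eqref{upper} this has probability at most
$$
e^{-n\phi(t+2)}+(n+1)e^{-n/(2k)},
$$
which tends to zero because $\phi(t+2)=n^{-3/4+o(1)}$.

Now let $\alpha$ have exactly $r$ non-zero entries, $2\leq r\leq k$. The multinomial coefficient $k!/\alpha!$ is at least $k\geq3$ if $r=2$, and at least $r!$ if $r\geq3$. In both cases it is at least $3r/2$, so $W(b_\alpha>t)\leq n^{-9r/8}$ by \eqref{upper}. There are $\binom{n+1}{r}\binom{k-1}{r-1}=O(n^r)$ such $\alpha$. Thus the probability that any of these coefficients exceeds $t$ is at most $\sum_{r=2}^kO(n^{-r/8})$, which also tends to zero.
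\end{proof}

\end{document}
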